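\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ave}{\operatorname{ave}}

\title{With Unequal Exit Rates, a Switching Policy Can Benefit Every Flow at a Bottleneck Entrance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ flows that share one ``bottleneck entrance'' and feed a Hurwitz positive linear system. Each flow has its own constant exit rate. For one flow, it is known that no periodic inflow beats the constant inflow with the same mean. We ask whether a traffic light can raise the averaged throughput of all the flows at once when the mean inflow of each is fixed. For lights that serve at most one flow at a time, this is possible if and only if the exit rates are not all equal and a positive fraction of the time is all-red. We then study the supremum $\Gamma_m$, over all exit rates and periodic inflows, of the factor by which all the flows gain. We prove that $\Gamma_2=(6+2\sqrt3)/9\approx1.0516$, and that $\Gamma_m$ converges to $\max_{\theta>0}(1+1/\theta)(1-e^{-\theta})\approx1.2984$ with a gap of exact order $m^{-2/3}$. For given exit rates, we bound the gain in terms of the ratio of the smallest rate to the largest.
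\end{abstract}

\begin{IEEEkeywords}
Entrainment, switched systems, periodic control, traffic systems, loss systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} highway segment, a security gate, and a molecular binding site all admit less as they fill up. Sadeghi, Ali Al-Radhawi, Margaliot, and Sontag~\cite{source} modeled such an entrance by
\begin{equation}\label{eq:scalar}
\dot x=\sigma(t)(1-x)-\lambda x,\qquad w=\lambda x,
\end{equation}
where $x$ is the occupancy, $\sigma$ is a periodic inflow rate, and the outflow $w$ drives a positive linear system. They proved that switching between two inflow values never gives a larger averaged output than the constant inflow with the same mean.

Their leading example has two roads, one carrying cars and the other trucks, that join a highway. The roads can take turns at a traffic light, or they can be narrowed and merged. Equation~\eqref{eq:scalar} favors merging. However, it distinguishes a car from a truck only until the vehicle enters. After that, both leave at the same rate~$\lambda$.

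In this note the vehicles keep their identity. There are $m$ flows, and flow $i$ has occupancy $x_i$, inflow rate $\sigma_i(t)\ge0$, and constant exit rate $\lambda_i>0$. The flows compete for a single vacancy~$v$:
\begin{equation}\label{eq:sys}
\dot x_i=\sigma_i(t)v-\lambda_ix_i,\qquad w_i=\lambda_ix_i,\qquad v:=1-\sum_{j=1}^mx_j .
\end{equation}
When the $\lambda_i$ are equal, the total occupancy obeys~\eqref{eq:scalar}. The vector of outflows feeds the linear system
\begin{equation}\label{eq:lin}
\dot z=Az+Bw,\qquad y=c^Tz,
\end{equation}
with $A$ Hurwitz and Metzler, and $B,c$ entrywise nonnegative.

A light can easily help the cars at the expense of the trucks. Our question is whether it can let \emph{more cars and more trucks} through, with the mean inflow of each unchanged. We show that it can, for any two different exit rates, provided that it sometimes shows red to both roads. We also determine how much can be gained.

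The model has a second reading. Equation~\eqref{eq:sys} is the forward equation of one server with no waiting room, $m$ classes of Poisson arrivals with rates $\sigma_i(t)$, and exponential service with rates $\lambda_i$. The server may be a security gate, or a binding site for $m$ competing ligands. The question is then whether a timetable, with no knowledge of the state of the server, can lower the blocking probability of every class.

Earlier results on this family of models concern one flow and are mostly negative. The theorem of~\cite{source} holds for arbitrary periodic inflows~\cite{biorxiv}, and Katriel~\cite{katriel} gave a short proof that also covers nonperiodic ones. The ribosome flow model is a chain of bottlenecks. After partial results in~\cite{ofir}, Massas and Margaliot~\cite{massas} proved that this chain has no periodic gain, whatever its length, even if all its rates vary. Zhou~\cite{zhou} showed that a gain can appear when the factor $1-x$ is replaced by a nonlinear function. Katz et al.~\cite{katz} showed for a class of bilinear systems that any gain is of second or higher order in the perturbation. In~\eqref{eq:sys} the vacancy remains linear, and our bounds hold for inputs of every amplitude.

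In queueing theory, the comparison of varying and constant arrival rates goes back to Ross~\cite{ross}. Heyman~\cite{heyman} showed that variation need not increase the overall loss. Niu~\cite{niu} computed the loss of a single server in a two-state random environment with type-dependent service. To our knowledge, the simultaneous improvement of all the flows in~\eqref{eq:sys} has not been studied.

Section~\ref{sec:form} defines the gain, and Section~\ref{sec:main} states the results for the bottleneck. They are proved in Section~\ref{sec:proofs}. Section~\ref{sec:casc} treats the cascade.

\section{Problem Formulation for the Shared Bottleneck}\label{sec:form}

For a $T$-periodic function $f$, write $\ave(f):=\frac1T\int_0^Tf(t)\,dt$. An inflow $\sigma:\R\to\R^m_+$ is \emph{admissible} if it is bounded, measurable, and periodic, and $\bar\sigma_i:=\ave(\sigma_i)>0$ for all $i$. Then~\eqref{eq:sys} has a unique periodic solution, which attracts all solutions (Lemma~\ref{lem:basic}). From now on $x$, $v$, and $w$ refer to this solution. Define the \emph{loads}
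\[
\rho_i:=\bar\sigma_i/\lambda_i,\qquad \rho:=\rho_1+\dots+\rho_m .
\]
The constant inflow $\bar\sigma$ gives the outflows $w_i^*:=\bar\sigma_i/(1+\rho)$. The \emph{common gain} of $\sigma$ is
\begin{equation}\label{eq:J}
J(\sigma):=\min_i\frac{\ave(w_i)}{w_i^*}=(1+\rho)\min_i\frac{\ave(x_i)}{\rho_i}.
\end{equation}
Thus $J(\sigma)>1$ means that every flow does strictly better than under the constant inflow. For $m=1$ this is the quantity studied in~\cite{source}.

Fix \emph{green rates} $s_1,\dots,s_m>0$. A \emph{switching policy} is an admissible inflow, with finitely many switchings per period, that takes its values in
\[
\{0,\ s_1e_1,\ \dots,\ s_me_m\},
\]
where $e_i$ is the $i$th unit vector. The value $s_ie_i$ means that only road $i$ has a green light, and the value $0$ is the \emph{all-red} phase. The fraction of time spent in that phase is $1-\sum_i\bar\sigma_i/s_i$. In the traffic example of~\cite{source} this fraction is zero. We always compare inflows with equal means, so adding all-red time requires higher green rates.

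The minimum in~\eqref{eq:J} excludes gains obtained by trading one flow for another. Such gains are unbounded. For example, take $m=2$, $s_1=R\lambda_1$, $s_2=\lambda_2$, and give each road one half of the period. As $T\to\infty$, the ratio $\ave(w_2)/w_2^*$ tends to $(3+R)/4$, while that of flow~$1$ tends to $(3+R)/(2+2R)$.

\section{Periodic Gain of the Shared Bottleneck}\label{sec:main}

The first result determines when a light can benefit all the flows.

\begin{theorem}\label{th:exist}
Fix $T>0$ and positive numbers $\lambda_i,\bar\sigma_i,s_i$, $i=1,\dots,m$, with $\sum_i\bar\sigma_i/s_i\le1$. There exists a $T$-periodic switching policy with green rates $s_i$, means $\bar\sigma_i$, and $J(\sigma)>1$ if and only if
\begin{enumerate}
\item the exit rates $\lambda_i$ are not all equal, and
\item $\sum_i\bar\sigma_i/s_i<1$.
\end{enumerate}
\end{theorem}

The policy constructed in the proof may switch many times per period. For some parameters three phases suffice.

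\begin{example}\label{ex:light}
Let flow $1$ be trucks with $\lambda_1=1$ and $s_1=20$, and let flow $2$ be cars with $s_2=3\lambda_2/4$. Take $T=2$. The trucks have green on $[0,0.1)$, the light is all-red on $[0.1,0.4)$, and the cars have green on $[0.4,2)$. Then $\rho_1=1$ and $\rho_2=0.6$.

Let $\lambda_2\to\infty$. By the estimate in the proof of Lemma~\ref{lem:priority}, $x_1$ tends to the periodic solution of~\eqref{eq:scalar} for the trucks alone. Also, $x_2$ tends in $L^1$ to $\frac37(1-x_1)$ on $[0.4,2)$ and to zero elsewhere. The limiting peak of $x_1$ is $M=\frac{20}{21}(1-e^{-2.1})/(1-e^{-4})$, and integration gives
\begin{align*}
\ave(x_1)&\to\tfrac1{42}\bigl(2+20M(1-e^{-1.9})\bigr)\approx0.3924,\\
\ave(x_2)&\to\tfrac3{14}\bigl(1.6-M(e^{-0.3}-e^{-1.9})\bigr)\approx0.2350 .
\end{align*}
The constant inflow gives $0.3846$ and $0.2308$. So for large $\lambda_2$ the light passes about $2.0\%$ more trucks and $1.8\%$ more cars. The trucks gain because the cars clear out almost as soon as their light turns red. The cars gain because the all-red phase holds them back while the road is fullest.
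\end{example}

Let $\Gamma_m$ be the supremum of $J(\sigma)$ for $m$ flows, over all exit rates and all admissible inflows. Let $\theta_*\approx1.7933$ be the positive root of $e^\theta=1+\theta+\theta^2$, and put
\[
\Gamma_\infty:=\max_{\theta>0}\frac{(1+\theta)(1-e^{-\theta})}{\theta}
=1+\frac{\theta_*}{1+\theta_*+\theta_*^2}\approx1.2984 .
\]

\begin{theorem}\label{th:sharp}
The sequence $\Gamma_m$ is nondecreasing, and
\[
\Gamma_1=1,\qquad \Gamma_2=\frac{6+2\sqrt3}{9}\approx1.0516 .
\]
There are absolute constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:rate}
c_1m^{-2/3}\le\Gamma_\infty-\Gamma_m\le c_2m^{-2/3}\qquad\text{for all }m\ge1 .
\end{equation}
The supremum $\Gamma_m$ is unchanged if only switching policies, with arbitrary green rates, are allowed.
\end{theorem}

The value $\Gamma_1=1$ is the known result~\cite{source,biorxiv,katriel}. Our policies approach $\Gamma_m$ by using widely separated exit rates. The next result shows that some separation is needed for any sizable gain.

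\begin{theorem}\label{th:spread}
Let $\kappa:=\min_i\lambda_i/\max_i\lambda_i$. For every $m$ and every admissible inflow,
\begin{equation}\label{eq:spread}
J(\sigma)\le1+\left(\frac{1-\kappa^{1/4}}{1+\kappa^{1/4}}\right)^2 .
\end{equation}
The quadratic order as $\kappa\to1$ is exact: there is $c_3>0$ such that, for every $\kappa\in[1/2,1)$, two flows with exit rates $\kappa$ and $1$ have an admissible inflow with $J(\sigma)\ge1+c_3(1-\kappa)^2$.
\end{theorem}

For instance, if the exit rates are within a factor of two of each other, then some flow gains less than $0.75\%$.

\section{Proofs of Theorems \ref{th:exist}--\ref{th:spread}}\label{sec:proofs}

We first collect some standard contraction and averaging facts. They do not require the means $\bar\sigma_i$ to be positive.

\begin{lemma}\label{lem:basic}
Let $\sigma\ge0$ be bounded, measurable, and $T$-periodic, and let $\lambda_*:=\min_i\lambda_i$.
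\begin{enumerate}
\item[(a)] System~\eqref{eq:sys} has a unique $T$-periodic solution in $\R^m$, and it attracts all solutions. Along it $v>0$ and $x_i\ge0$, with $x_i>0$ if $\bar\sigma_i>0$.
\item[(b)] Suppose that $T$-periodic integrable terms $f_i$ are added to the equations for $\dot x_i$, and $\tilde x$ is a $T$-periodic solution of the result. Then $|\tilde x(t)-x(t)|_1\le2T\ave(|f|_1)/(1-e^{-\lambda_*T})$ for all $t$.
\item[(c)] If $T$-periodic inflows $\sigma^n\ge0$ converge to $\sigma$ weak-$*$ in $L^\infty(0,T)$, then their periodic solutions converge uniformly to $x$.
\item[(d)] If $\sigma$ is admissible and $\sum_i\sigma_i(t)/s_i\le1$ for all $t$, then there are $T$-periodic switching policies $\sigma^n$, with green rates $s_i$ and means $\bar\sigma_i$, such that $J(\sigma^n)\to J(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $p=(v,x)$ satisfies $\dot p=Q(t)p$, where $Q$ is Metzler with zero column sums. The flow of such an equation preserves the unit simplex and does not increase the $\ell^1$ norm. Let $Q'$ be the same matrix with each $\lambda_i$ replaced by $\lambda_i-\lambda_*$. If the entries of a vector $d$ sum to zero, then $Qd=Q'd-\lambda_*d$. So the flow shrinks such vectors by at least the factor $e^{-\lambda_*t}$.

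The contraction principle now gives a unique, attracting periodic solution, and it lies in the simplex. Positivity follows from
\[
\dot v\ge\lambda_*-\Bigl(\lambda_*+\sum_i\sigma_i\Bigr)v,\qquad
x_i(t)=\int_0^\infty e^{-\lambda_i\tau}\sigma_i(t-\tau)v(t-\tau)\,d\tau .
\]
This proves~(a). Variation of constants gives~(b), since the forcing of $p$ is $(-\sum_if_i,f)$ and has zero sum.

In~(c), the periodic solutions are uniformly bounded and uniformly Lipschitz. Every uniform limit point is periodic and solves the integral form of~\eqref{eq:sys}, so it equals $x$.

For~(d), divide $[0,T)$ into $n$ equal cells. In each cell $I$, give road $i$ green for the time $\int_I\sigma_i(t)\,dt/s_i$, and make the remaining time all-red. The resulting policies are uniformly bounded and have the same integral as $\sigma$ over every cell. Hence they converge weak-$*$ to $\sigma$, and~(c) applies.
\end{proof}

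\subsection{Existence of a Common Gain}\label{sub:exist}

We prove Theorem~\ref{th:exist}, starting with necessity. If the exit rates are equal, then $J\le1$ by~\eqref{eq:spread}, which is proved independently in Section~\ref{sub:spread}.

If $\sum_i\bar\sigma_i/s_i=1$, then any switching policy with these means has $\sum_i\sigma_i(t)/s_i=1$ almost everywhere. The constant inflow satisfies the same equation. Averaging~\eqref{eq:sys} gives $\ave(w_i)=\ave(\sigma_iv)$, so for both inflows
\[
\sum_i\Bigl(\frac1{s_i}+\frac1{\lambda_i}\Bigr)\ave(w_i)=\ave(v)+\sum_i\ave(x_i)=1 .
\]
Thus a gain for one flow forces a loss for another, and $J\le1$.

For sufficiency, assume that $\lambda_1\ne\lambda_2$. Sinusoidal perturbations are a classical test in periodic control~\cite{bittanti}. Here we prescribe a sinusoidal state and solve exactly for the inflow. Let $\omega:=2\pi/T$, and take $\varepsilon\in(0,1)$ with $\varepsilon^2\rho<1$. Put
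\[
\hat w_i:=(1+\varepsilon^2)w_i^*,\qquad
\hat v:=1-\sum_i\frac{\hat w_i}{\lambda_i}=\frac{1-\varepsilon^2\rho}{1+\rho},\qquad
K:=\frac1{\sqrt{1-\varepsilon^2}},\qquad
\alpha_i:=\hat w_i+\frac{\varepsilon^2\bar\sigma_i}{K-1}.
\]
Note that $\hat w_i-\varepsilon^2\bar\sigma_i=\bar\sigma_i\hat v$ and $\varepsilon^2/(K-1)\le2$. With $\mathrm j:=\sqrt{-1}$ and $\beta_i:=0$ for $i>2$, choose real $\beta_1,\beta_2$ such that
\begin{equation}\label{eq:beta}
\sum_i\frac{\alpha_i+\mathrm j\beta_i}{\lambda_i+\mathrm j\omega}=-\hat v .
\end{equation}
These are two real linear equations, and their determinant has modulus
\begin{equation}\label{eq:det}
\frac{\omega|\lambda_1-\lambda_2|}{(\lambda_1^2+\omega^2)(\lambda_2^2+\omega^2)}>0 .
\end{equation}
So the solution exists and stays bounded as $\varepsilon\to0$. Define
\[
x_i(t):=\frac{\hat w_i}{\lambda_i}+\varepsilon\operatorname{Re}\Bigl(\frac{\alpha_i+\mathrm j\beta_i}{\lambda_i+\mathrm j\omega}\,e^{\mathrm j\omega t}\Bigr).
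\]
By~\eqref{eq:beta}, $v=\hat v(1+\varepsilon\cos\omega t)$. Hence $x$ solves~\eqref{eq:sys} for the inflow
\begin{equation}\label{eq:sin}
\sigma_i(t):=\frac{\hat w_i+\varepsilon(\alpha_i\cos\omega t-\beta_i\sin\omega t)}{\hat v(1+\varepsilon\cos\omega t)} .
\end{equation}
Since $\ave\bigl(1/(1+\varepsilon\cos\omega t)\bigr)=K$, we get
\[
\ave(\sigma_i)=\frac{K\hat w_i+(1-K)\alpha_i}{\hat v}=\frac{\hat w_i-\varepsilon^2\bar\sigma_i}{\hat v}=\bar\sigma_i .
\]
Also $\ave(w_i)=\hat w_i$. Therefore $J(\sigma)=1+\varepsilon^2$ whenever~\eqref{eq:sin} is nonnegative.

As $\varepsilon\to0$, $\sigma$ tends to $\bar\sigma$ uniformly. For small $\varepsilon$ it is thus positive and, by condition~2), satisfies $\sum_i\sigma_i(t)/s_i\le1$. Lemma~\ref{lem:basic}(d) completes the proof of Theorem~\ref{th:exist}.

\subsection{Reduction to a Static Problem}

Two statements in Theorem~\ref{th:sharp} are immediate. Splitting a flow into two halves with the same exit rate does not change $J$, so $\Gamma_m$ is nondecreasing. Lemma~\ref{lem:basic}(d), with large green rates, shows that switching policies suffice. For the remaining statements we eliminate both the dynamics and the exit rates.

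A \emph{staircase} is a vector $V=(V_0,\dots,V_m)$ with $1=V_0\ge V_1\ge\dots\ge V_m>0$. For $a\in(0,1)$, let
\[
g_k(V):=(V_{k-1}-V_k)\Bigl(1-\frac a{V_k}\Bigr),\qquad k=1,\dots,m .
\]
A pair $(a,V)$ is \emph{feasible} if $a\in(0,1)$, $V$ is a random staircase with finitely many values, and $\E g_k(V)\ge0$ for all $k$. Let $\gamma_m$ be the supremum of $a-\E V_m$ over the feasible pairs. The staircase $(1,a,\dots,a)$ shows that $\gamma_m\ge0$.

\begin{proposition}\label{prop:static}
For every $m\ge1$, $\Gamma_m=1+\gamma_m$.
\end{proposition}

Replacing a trajectory by its distribution is a standard step in periodic optimization~\cite{gaitsgory}. The idea of matching inequalities for groups of classes with priority rules comes from the achievable-region method in queueing~\cite{coffman}. Here the priorities have to be created by timing alone. We need two lemmas, one for each inequality in the proposition.

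\begin{lemma}\label{lem:block}
Let $\sigma$ be admissible, and number the flows so that $\lambda_1\le\dots\le\lambda_m$. Put $a:=J(\sigma)/(1+\rho)$ and $V_k(t):=1-\sum_{j\le k}x_j(t)$. Then $a\in(0,1)$ and
\begin{equation}\label{eq:Ja}
\ave(x_j)\ge a\rho_j\ \text{ for all }j,\qquad J(\sigma)\le1+a-\ave(v).
\end{equation}
For every $k\ge1$,
\begin{equation}\label{eq:group}
\sum_{j\le k}\lambda_j\ave(x_j/V_k)\le\sum_{j\le k}\lambda_j\rho_j ,
\end{equation}
and there exists $l\in\{1,\dots,k\}$ such that
\begin{equation}\label{eq:block}
\ave\bigl((V_{l-1}-V_k)(1-a/V_k)\bigr)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $a=\min_i\ave(\sigma_iv)/\bar\sigma_i$ and $0<v<1$, so $a\in(0,1)$. The first part of~\eqref{eq:Ja} restates~\eqref{eq:J}. Summing it gives $a\rho\le1-\ave(v)$, which is the second part.

Divide the equation $\dot V_k=\sum_{j\le k}(\lambda_jx_j-\sigma_jv)$ by $V_k$ and average. The left side vanishes by periodicity, and $v/V_k\le1$. This gives~\eqref{eq:group}.

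Now fix $k$, and let $d_j:=\rho_j-\ave(x_j/V_k)$ and $\lambda_0:=0$. Summation by parts turns~\eqref{eq:group} into
\[
\sum_{l=1}^k(\lambda_l-\lambda_{l-1})\sum_{j=l}^kd_j\ge0 .
\]
The weights $\lambda_l-\lambda_{l-1}$ are nonnegative and not all zero, so $\sum_{j=l}^kd_j\ge0$ for some $l$. For this $l$,
\[
a\ave\Bigl(\frac{V_{l-1}-V_k}{V_k}\Bigr)\le a\sum_{j=l}^k\rho_j\le\ave(V_{l-1}-V_k),
\]
which is~\eqref{eq:block}.
\end{proof}

The second lemma shows that, for suitable exit rates, each flow can be made to ignore all the faster ones. The proof is a two-time-scale argument of the usual kind~\cite[Chs.~10--11]{khalil}.

\begin{lemma}\label{lem:priority}
Let $r_1,\dots,r_m$ be nonnegative $1$-periodic step functions. Put $U_0:=1$ and $U_k:=U_{k-1}/(1+r_k)$. For every $\varepsilon>0$ there are exit rates and a bounded $1$-periodic inflow $\sigma\ge0$ such that, for all $k$,
\begin{equation}\label{eq:tol}
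|\rho_k-\ave(r_k)|<\varepsilon,\qquad \ave\bigl(|x_k-(U_{k-1}-U_k)|\bigr)<\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$. Fix $\eta\in(0,1)$, and take a system of $m-1$ flows that satisfies~\eqref{eq:tol} with tolerance $\eta$. For $m=1$ this system is empty.

We first confine these flows to a small set of times. Let $\Omega:=\{t: nt\bmod1<\eta\}$, and replace $\sigma_j$ by $\sigma_j\mathbf 1_\Omega/\eta$ for $j<m$. As $n\to\infty$, the new inflows converge weak-$*$ to the old ones. By Lemma~\ref{lem:basic}(c), we can fix $n$ so that the tolerance $\eta$ is still met. Denote the resulting periodic solution by $\hat x$.

Now add flow $m$, with $\sigma_m:=\lambda_mq$ and $q:=r_m(1-\mathbf 1_\Omega)$. Let $x$ be the periodic solution of the enlarged system, and let $W:=1-\sum_{j<m}x_j$. Then $|\dot W|$ has a bound that does not depend on $\lambda_m$. The function $\xi:=x_m-Wq/(1+q)$ satisfies $|\xi|\le1$. On each of the finitely many intervals per period where $q$ is constant,
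\[
\dot\xi=-\lambda_m(1+q)\xi-\dot Wq/(1+q).
\]
Hence $\ave(|\xi|)\to0$ as $\lambda_m\to\infty$.

On $\Omega$ we have $x_m=\xi$, and off $\Omega$ we have $\sigma_j=0$ for $j<m$. So $\ave(\sigma_jx_m)\to0$ for $j<m$. Since $\dot x_j=\sigma_jW-\lambda_jx_j-\sigma_jx_m$, Lemma~\ref{lem:basic}(b) gives $x_j\to\hat x_j$ uniformly.

Thus, for large $\lambda_m$, the first $m-1$ flows still meet the tolerance $\eta$, and $\ave(|\xi|)<\eta$. In particular $\ave(|W-U_{m-1}|)\le(m-1)\eta$. Also $U_{m-1}-U_m=U_{m-1}r_m/(1+r_m)$, and $q=r_m$ outside a fraction $\eta$ of the period. It follows that
\[
\ave\bigl(|x_m-(U_{m-1}-U_m)|\bigr)<(m+1)\eta,\qquad |\rho_m-\ave(r_m)|\le\eta\max r_m .
\]
Taking $\eta$ small completes the induction.
\end{proof}

We can now prove Proposition~\ref{prop:static}. Let $\sigma$ be admissible. Apply~\eqref{eq:block} with $k=m$, then with $k=l-1$, and so on. This yields indices $0=k_0<k_1<\dots<k_n=m$. Consider the staircase
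\[
\bigl(V_{k_0}(t),V_{k_1}(t),\dots,V_{k_n}(t)\bigr),
\]
padded to length $m+1$ by repeating its last entry $v(t)$. For $t$ uniform on $[0,T]$, all its functions $g_k$ have nonnegative expectation. The mean of the continuous vector function $(g_1,\dots,g_m,v)$ is a convex combination of finitely many of its values. So there is a feasible pair with $\E V_m=\ave(v)$, and~\eqref{eq:Ja} gives $J(\sigma)\le1+\gamma_m$.

Conversely, let $(a,V)$ be feasible. Since $\Gamma_m\ge1$, we may assume that $\E V_m<a$. Since $\Gamma_m$ is nondecreasing, we may delete every index $k$ with $V_k=V_{k-1}$ almost surely. Put
\[
R_k:=V_{k-1}/V_k-1,\qquad \hat\rho_k:=\E(V_{k-1}-V_k)/a>0 .
\]
Feasibility says that $\E R_k\le\hat\rho_k$.

Fix $\eta\in(0,1)$, and define a step function $r$ as follows. On $[0,1-\eta)$, it takes each value of the vector $R$ for a time proportional to its probability. On $[1-\eta,1)$, let $r_k:=(\hat\rho_k-(1-\eta)\E R_k)/\eta\ge0$. Then $\ave(r_k)=\hat\rho_k$ and $\ave(U_{k-1}-U_k)\ge(1-\eta)a\hat\rho_k$. Lemma~\ref{lem:priority} and~\eqref{eq:J} give
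\[
\Gamma_m\ge(1-\eta)\,a\Bigl(1+\sum_k\hat\rho_k\Bigr)=(1-\eta)(1+a-\E V_m).
\]
Letting $\eta\to0$ proves Proposition~\ref{prop:static}.

\subsection{Two Flows}

\begin{proposition}\label{prop:two}
Let $m=2$ and $a=b^2$ with $b\in(0,1)$. The maximum of $a-\E V_2$ over all $V$ for which $(a,V)$ is feasible equals $b^2(1-b)/(1+3b)$.
\end{proposition}

\begin{proof}
Let $Y:=\sqrt{V_1}$. Then $g_1=(1-Y)(Y-b)h(Y)$, where $h(u):=(1+1/u)(1+b/u)$ is positive and decreasing. Thus $g_1\le(1-Y)(Y-b)h(b)$, and feasibility gives
\begin{equation}\label{eq:Y}
\E\bigl((1-Y)(Y-b)\bigr)\ge0 .
\end{equation}
Let $\mu:=4b^2/((1-b)(1+3b))$, so that $2b\sqrt{\mu(1+\mu)}=\mu(1+b)$. By the arithmetic-geometric mean inequality,
\begin{align}
a-V_2+\mu g_2&=b^2+\mu(Y^2+b^2)-(1+\mu)V_2-\mu b^2Y^2/V_2\nonumber\\
&\le b^2+\mu\bigl(Y^2+b^2-(1+b)Y\bigr)\nonumber\\
&=\frac{b^2(1-b)}{1+3b}-\mu(1-Y)(Y-b).\label{eq:amgm}
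\end{align}
Taking expectations and using~\eqref{eq:Y} and $\E g_2\ge0$ gives the upper bound.

Equality holds in~\eqref{eq:amgm} when $V_2=\tau bY$, where $\tau:=2b/(1+b)\in(b,1)$. The staircases $(1,1,\tau b)$ and $(1,b^2,\tau b^2)$ both satisfy this, and both have $g_1=0$ and $(1-Y)(Y-b)=0$. The first has $g_2=(1-\tau b)(1-b/\tau)>0$, and the second has $g_2=b^2(1-\tau)(1-1/\tau)<0$. The mixture of the two with $\E g_2=0$ attains the bound.
\end{proof}

The derivative of $b^2(1-b)/(1+3b)$ is $2b(1-3b^2)/(1+3b)^2$. So the best choice is $a=1/3$, which gives $\gamma_2=(2\sqrt3-3)/9$ and the stated value of $\Gamma_2$.

\subsection{Many Flows}

For $a\in(0,1)$, let
\[
\Phi(u):=1-u+a\log u,\qquad 0<u\le1 .
\]
This function satisfies $\Phi(1)=0$ and $\Phi''\le-a$, and it is largest at $u=a$. It has exactly one zero $\zeta$ in $(0,1)$, and $\Phi'(\zeta)>0$. Writing $\zeta=e^{-\theta}$, we have
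\[
a=\frac{1-e^{-\theta}}\theta,\qquad
\Phi'(\zeta)=\frac{e^\theta-1}\theta-1,\qquad
G(\theta):=a-\zeta=\frac{(1+\theta)(1-e^{-\theta})}{\theta}-1 .
\]
The derivative $G'(\theta)=e^{-\theta}\bigl(1-(e^\theta-1-\theta)/\theta^2\bigr)$ changes sign once, at $\theta_*$, from positive to negative. So $G$ has its unique maximum there, and $\gamma_\infty:=G(\theta_*)=\Gamma_\infty-1$.

For a staircase, put $\Delta_k:=\log(V_{k-1}/V_k)$ and $\ell_k:=e^{\Delta_k}-1-\Delta_k$. Then
\begin{equation}\label{eq:tele}
g_k=\Phi(V_k)-\Phi(V_{k-1})-a\ell_k,\qquad
\ell_k\ge\tfrac12\Delta_k^2\ge\tfrac12(V_{k-1}-V_k)^2 .
\end{equation}
The next two propositions give the two sides of~\eqref{eq:rate}.

\begin{proposition}\label{prop:lower}
There is $c_1>0$ such that $\gamma_\infty-\gamma_m\ge c_1m^{-2/3}$ for all $m$.
\end{proposition}

\begin{proof}
Let $(a,V)$ be feasible, and put $\delta:=\gamma_\infty-(a-\E V_m)$ and $D:=\E\Phi(V_m)$. Summing the constraints with indices above $k$ and using~\eqref{eq:tele} gives
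\begin{equation}\label{eq:suffix}
\E\Phi(V_k)+a\sum_{j>k}\E\ell_j\le D,\qquad k=0,\dots,m .
\end{equation}
The case $k=0$ shows that $D\ge0$. Taylor's formula at $\zeta$ gives
\begin{equation}\label{eq:taylor}
D+\tfrac a2\,\E\bigl((V_m-\zeta)^2\bigr)\le\Phi'(\zeta)(\E V_m-\zeta).
\end{equation}
Hence $\delta=(\gamma_\infty-G(\theta))+(\E V_m-\zeta)$ is a sum of two nonnegative terms.

Choose $\delta_0\in(0,1/8000]$ such that $\gamma_\infty-G(\theta)\le\delta_0$ implies $\theta\in[1.7,1.9]$. It suffices to treat the case $\delta\le\delta_0$. Then
\[
2/5\le a\le1/2,\qquad \zeta\le1/5,\qquad \Phi'(\zeta)\le2,\qquad \Phi\ge1/20\ \text{ on } I:=[1/4,3/4].
\]
By concavity, the last bound only needs checking at the two endpoints. Let $S:=\sum_k(V_{k-1}-V_k)^2$. From~\eqref{eq:tele}--\eqref{eq:taylor},
\begin{equation}\label{eq:small}
\E S\le2D/a\le10\delta,\qquad \E\bigl((V_m-\zeta)^2\bigr)\le10\delta .
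\end{equation}

Let $N$ be the number of indices $k$ with $V_k\in I$. We first bound $\E N$ from above. Write $\Phi=\Phi^+-\Phi^-$ for the positive and negative parts. The function $\Phi^-$ is nonincreasing, so $\Phi^-(V_k)\le\Phi^-(V_m)$. Also $\E\Phi(V_k)\le\E\Phi(V_m)$ by~\eqref{eq:suffix}. Therefore
\[
\tfrac1{20}\Prob(V_k\in I)\le\E\Phi^+(V_k)\le\E\Phi^+(V_m)\le2\,\E|V_m-\zeta|\le2\sqrt{10\delta},
\]
and $\E N\le40m\sqrt{10\delta}$.

On the other hand, Chebyshev's inequality and~\eqref{eq:small} give $\Prob(V_m\ge1/4)\le4000\delta\le1/2$. When $V_m<1/4$, the staircase passes from above $I$ to below $I$ in $N+1$ steps, so $\sqrt{(N+1)S}\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\tfrac1{16}\le\E(N+1)\,\E S\le10\delta+40m(10\delta)^{3/2}.
\]
Since $10\delta\le1/32$, it follows that $(10\delta)^{3/2}\ge1/(1280m)$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is $c_2>0$ such that $\gamma_\infty-\gamma_m\le c_2m^{-2/3}$ for all $m$.
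\end{proposition}

\begin{proof}
Take $\theta=\theta_*$. Then $a\approx0.465$, $\zeta\approx0.166$, $a-\zeta=\gamma_\infty$, and $\Phi'(\zeta)=\theta_*$. Let $\delta:=\gamma_\infty-\gamma_m$, which lies in $(0,1)$ by Proposition~\ref{prop:lower}. We obtain $m$ Lagrange multipliers and show that few of them can lie close together.

Consider the convex hull of the vectors $(a-V_m-\gamma_m,\,g_1(V),\dots,g_m(V))$ over all staircases $V$. By the definition of $\gamma_m$, it does not meet the open positive orthant. By the separation theorem, there are $\mu_0,\dots,\mu_m\ge0$, not all zero, such that
\[
\mu_0(a-V_m-\gamma_m)+\sum_{k=1}^m\mu_kg_k(V)\le0\qquad\text{for every staircase }V .
\]
Apply this to the staircase whose only drop is from $1$ to $3/4$, at index $k$. It has $g_k\ge1/12$, and $\gamma_m<a$, so $\mu_k\le9\mu_0$. We may therefore normalize $\mu_0=1$. Then $\mu_k\in[0,9]$ and
\begin{equation}\label{eq:dual}
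\sum_{k=1}^m\mu_kg_k(V)+\zeta-V_m\le-\delta\qquad\text{for every staircase }V .
\end{equation}

Let $\mu\in[0,9]$, and suppose that exactly $L\ge1$ of the numbers $\mu_1,\dots,\mu_m$ lie in $[\mu,\mu+\delta/8)$. For $u\in[1/10,1]$, take the staircase that descends from $1$ to $u$ by $L$ steps of equal ratio, placed at these indices. Since $(e^t-1-t)/t^2$ is increasing,
\[
\sum_k\ell_k\le\frac{1/u-1-\log(1/u)}L\le\frac7L .
\]
Also $\sum_k|g_k|\le4$, because $|1-a/V_k|\le4$. By~\eqref{eq:tele},
\[
\sum_k\mu_kg_k\ge\mu\sum_kg_k-\frac\delta8\sum_k|g_k|\ge\mu\Phi(u)-\frac{32}L-\frac\delta2 .
\]
Substituting in~\eqref{eq:dual} gives
\[
\psi(u):=\mu\Phi(u)+\zeta-u\le\frac{32}L-\frac\delta2 .
\]
Now $\psi(\zeta)=0$, the slope $\beta:=\psi'(\zeta)=\mu\theta_*-1$ lies in $[-1,16]$, and $\psi''\ge-450$ on $[1/10,1]$. The point $u=\zeta+\beta/450$ lies in this interval, and there $\psi(u)\ge\beta^2/900$. Thus
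\[
L\le F(\mu),\qquad F(\mu):=\frac{32}{\delta/2+(\mu\theta_*-1)^2/900}.
\]

Apply this bound for all $\mu=j\delta/8\in[0,9]$ with $j$ an integer. The corresponding intervals cover $[0,9]$. Since $F$ is unimodal,
\[
m\le\sum_{j\in\mathbb Z}F(j\delta/8)\le\max F+\frac8\delta\int_\R F(\mu)\,d\mu
=\frac{64}\delta+\frac{8}{\delta}\cdot\frac{960\pi}{\theta_*\sqrt{\delta/2}} .
\]
As $\delta<1$, the right side is at most an absolute constant times $\delta^{-3/2}$.
\end{proof}

Finally, $\Gamma_1=1$ is the case $\kappa=1$ of~\eqref{eq:spread}, which we prove next. This completes the proof of Theorem~\ref{th:sharp}.

\subsection{Given Exit Rates}\label{sub:spread}

We use the notation of Lemma~\ref{lem:block}. Write $\sum_j\lambda_jx_j=\lambda_m\phi(t)(1-v)$, so that $\phi(t)\in[\kappa,1]$. Inequality~\eqref{eq:group} with $k=m$ and the first part of~\eqref{eq:Ja} give $\ave\bigl(\phi\,(1-v)(1-a/v)\bigr)\ge0$. By the second part of~\eqref{eq:Ja}, for every $\mu>0$,
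\[
J(\sigma)-1\le\ave\bigl(a-v+\mu\phi\,(1-v)(1-a/v)\bigr).
\]
For $\nu>0$, the arithmetic-geometric mean inequality gives
\[
a-v+\nu(1-v)(1-a/v)\le f(\nu)^2,\qquad f(\nu):=\sqrt\nu-\sqrt{a(1+\nu)} .
\]
The left side is affine in $\nu$, and $\mu\phi\in[\kappa\mu,\mu]$. Hence $J(\sigma)-1\le\max\{f(\mu)^2,f(\kappa\mu)^2\}$.

Since $f(0)<0$ and $f(\nu)\to\infty$ as $\nu\to\infty$, we can choose $\mu>0$ with $f(\mu)+f(\kappa\mu)=0$. Put $\chi:=\sqrt\kappa$, $P:=\sqrt{1+\mu}$, and $R:=\sqrt{1+\kappa\mu}$. Our choice means that $\sqrt a=(1+\chi)\sqrt\mu/(P+R)$. Using $R^2-\chi^2P^2=1-\chi^2$ and $(P+R)(R+\chi P)=(1+\chi)(PR+1+\chi\mu)$, we find
\[
f(\mu)=\frac{\sqrt\mu\,(R-\chi P)}{P+R}=\frac{(1-\chi)\sqrt\mu}{PR+1+\chi\mu}.
\]
The Cauchy--Schwarz inequality gives $PR\ge(1+\chi)\sqrt\mu$, and $1+\chi\mu\ge2\sqrt{\chi\mu}$. Therefore
\[
0\le f(\mu)\le\frac{1-\chi}{(1+\sqrt\chi)^2}=\frac{1-\kappa^{1/4}}{1+\kappa^{1/4}},
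\]
which proves~\eqref{eq:spread}.

For the lower bound, use the construction of Section~\ref{sub:exist} with $\lambda=(\kappa,1)$, $\bar\sigma=(1,1)$, $\omega=1$, and $\varepsilon\le1/2$. Then $\rho\le3$, so $\varepsilon^2\rho<1$, $\hat w_i\ge1/4$, and $0<\alpha_i\le3$. By~\eqref{eq:det}, $|\beta_i|\le C/(1-\kappa)$ for an absolute constant $C$. So~\eqref{eq:sin} is positive when $\varepsilon$ is a sufficiently small absolute multiple of $1-\kappa$. This inflow has $J(\sigma)=1+\varepsilon^2$, and the proof of Theorem~\ref{th:spread} is complete.

\section{Periodic Gain of the Cascade System}\label{sec:casc}

We now attach the linear system~\eqref{eq:lin}. Let $H(0):=-c^TA^{-1}B$ be its row vector of DC gains. Let $y_\sigma$ be the periodic output for the inflow $\sigma$, and let $y^*$ be the steady-state output for the constant inflow $\bar\sigma$. The common gain is exactly the gain that can be guaranteed without knowing the linear system.

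\begin{theorem}\label{th:casc}
For every admissible inflow,
\[
J(\sigma)=\min\frac{\ave(y_\sigma)}{y^*},
\]
where the minimum is over all Hurwitz positive systems~\eqref{eq:lin} with $H(0)\ne0$. In particular, under conditions 1) and 2) of Theorem~\ref{th:exist}, a single switching policy strictly outperforms the constant inflow for all of these systems.
\end{theorem}

\begin{proof}
Averaging~\eqref{eq:lin} over a period gives $\ave(y_\sigma)=H(0)\ave(w)$, which is the multi-input form of~\cite[Prop.~9]{source}. Similarly $y^*=H(0)w^*$. Since $-A^{-1}=\int_0^\infty e^{At}dt$ is nonnegative, so is $H(0)$. Hence $\ave(y_\sigma)\ge J(\sigma)y^*$. Equality holds for the system $\dot z=-z+w_i$, $y=z$, where $i$ attains the minimum in~\eqref{eq:J}.
\end{proof}

\section{Conclusion}

For a bottleneck shared by several flows, the case against switching depends on two conditions. If the flows leave at the same rate, or if the light always serves exactly one road, then no policy benefits all of them. If the exit rates differ and the light has an all-red phase, then some policy does. The supremum of the common gain is about $5.16\%$ for two flows, and it tends to about $29.84\%$ as the number of flows grows. Our near-optimal policies use widely separated exit rates and fast switching. When the exit rates are comparable, Theorem~\ref{th:spread} shows that little can be gained for all flows at once.

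Several questions remain. Proposition~\ref{prop:static} characterizes every $\Gamma_m$, but we have no closed form for $m\ge3$, and we have not shown that $m^{2/3}(\Gamma_\infty-\Gamma_m)$ converges. We also do not know the exact supremum for prescribed exit rates, or for lights that serve each road only once per period.

\begin{thebibliography}{99}

\bibitem{source} M.~Sadeghi, M.~Ali Al-Radhawi, M.~Margaliot, and E.~D. Sontag, ``No switching policy is optimal for a positive linear system with a bottleneck entrance,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~4, pp.~889--894, 2019. arXiv:1905.08872.

\bibitem{biorxiv} M.~Sadeghi, M.~Ali Al-Radhawi, M.~Margaliot, and E.~D. Sontag, ``On the periodic gain of the ribosome flow model,'' bioRxiv 507988, 2018.

\bibitem{katriel} G.~Katriel, ``Optimality of constant inflow for a linear system with a bottleneck entrance,'' arXiv:1912.05496, 2019.

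\bibitem{ofir} R.~Ofir, T.~Kriecherbauer, L.~Gr\"une, and M.~Margaliot, ``On the gain of entrainment in the $n$-dimensional ribosome flow model,'' \emph{J. R. Soc. Interface}, vol.~20, 20220763, 2023.

\bibitem{massas} R.~Massas and M.~Margaliot, ``On the cost of entrainment in protein translation,'' arXiv:2607.25435, 2026.

\bibitem{zhou} H.~Zhou, ``Gain of entrainment in ribosome flow models with nonlinear steric hindrance: Global rigidity and dimension-induced gain,'' arXiv:2610.10602, 2026.

\bibitem{katz} R.~Katz, T.~Kriecherbauer, L.~Gr\"une, and M.~Margaliot, ``On the gain of entrainment in a class of weakly contractive bilinear control systems,'' \emph{SIAM J. Control Optim.}, vol.~62, no.~5, pp.~2723--2749, 2024.

\bibitem{ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, pp.~602--609, 1978.

\bibitem{heyman} D.~P. Heyman, ``On Ross's conjectures about queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~19, pp.~245--249, 1982.

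\bibitem{niu} S.-C. Niu, ``A single server queueing loss model with heterogeneous arrival and service,'' \emph{Oper. Res.}, vol.~28, no.~3, pp.~584--593, 1980.

\bibitem{bittanti} S.~Bittanti, G.~Fronza, and G.~Guardabassi, ``Periodic control: A frequency domain approach,'' \emph{IEEE Trans. Automat. Control}, vol.~18, no.~1, pp.~33--38, 1973.

\bibitem{gaitsgory} V.~Gaitsgory and S.~Rossomakhine, ``Linear programming approach to deterministic long run average problems of optimal control,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~6, pp.~2006--2037, 2006.

\bibitem{coffman} E.~G. Coffman, Jr. and I.~Mitrani, ``A characterization of waiting time performance realizable by single-server queues,'' \emph{Oper. Res.}, vol.~28, no.~3, pp.~810--821, 1980.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
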